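\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\CVaR}{\operatorname{CVaR}}
\newcommand{\demo}{\hfill$\bullet$}

\title{Regularity and Feasibility of Distributionally Robust Safe Controllers: Elementary Proofs and Corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the controller that projects a nominal input onto Wasserstein distributionally robust barrier and Lyapunov constraints, built from $N$ samples with risk level $\epsilon\le 1/N$. Mestres, Long, Atanasov, and Cort\'es state that, for smooth data, this controller is point-Lipschitz wherever the constraints are strictly feasible. We show that this is false, already for a scalar system with two inputs and two uncertain parameters, and give a short proof of a corrected statement. For locally Lipschitz data, the controller is locally $1/2$-H\"older on the set of strictly feasible states and point-Lipschitz on an explicit open dense subset of it. It is point-Lipschitz on the whole set if there is only one input or only one uncertain parameter. The proof rests on one inequality for projections and uses no multipliers, second derivatives, or sensitivity theorems. We also prove the three feasibility conditions of the same work directly, adding a degenerate case that is missing from one of them.
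\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{feedback} law defined by an optimization problem is useful only if the problem has a solution and that solution varies regularly with the state. Mestres, Long, Atanasov, and Cort\'es~\cite{MLAC} address both questions for controllers that enforce safety and stability when the model uncertainty is known only through samples. Their regularity theorem~\cite[Proposition~5.1]{MLAC} asserts that strict feasibility makes the controller point-Lipschitz. That theorem is our main subject. It cannot be proved at full strength, because it is false. We locate the states at which it can fail and prove it at all others by an elementary argument.

\subsubsection*{Literature Review}
For control-affine systems, control barrier functions (CBFs) and control Lyapunov functions (CLFs) lead to quadratic programs~\cite{AXGT}. Long et al.~\cite{LYCA} make the constraints robust over the Wasserstein ambiguity sets of~\cite{EK} and obtain a second-order cone program (SOCP). The analysis of this SOCP in~\cite{MLAC} imports two results. One is the feasibility test for a single cone constraint in~\cite[Theorem~2]{CCZTS}. The other is~\cite[Proposition~5.4]{MC}, whose proof checks a constraint qualification and a second-order condition in order to apply the theory of parametric programs~\cite{Still}.

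For smooth inequality constraints, point-Lipschitz estimates go back to Robinson~\cite{Rob82}; see also~\cite{GK} and, for controllers,~\cite[Proposition~3.2]{MAC}. Conic constraints behave differently. Bonnans and Shapiro~\cite[Example~4.54]{BS} give a strictly feasible, strongly convex semidefinite program whose solution moves like the power $2/3$ of the parameter. Ding, Sun, and Zhang~\cite{DSZ} discuss that example and characterize robust isolated calmness of primal-dual solutions by means of a stricter constraint qualification.

\subsubsection*{Statement of Contributions}
Our main contribution is a self-contained proof of Theorem~\ref{thm:main}, which corrects~\cite[Proposition~5.1]{MLAC}. We keep the assumptions of strict feasibility and $\epsilon\le1/N$, and weaken twice continuous differentiability of the data to local Lipschitzness. The controller is then locally $1/2$-H\"older, which suffices for the existence of closed-loop solutions. It is point-Lipschitz except possibly on a nowhere dense set, where the optimizer enters or leaves the apex of a constraint cone. With one input or one uncertain parameter there are no exceptions. We show that the original statement fails in all other dimensions, and that no exponent above $1/2$ is valid for all instances. Finally, we prove the two sufficient feasibility conditions of~\cite{MLAC} in full, and its necessary condition with one case added, without appealing to~\cite{CCZTS}.

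Several ideas are borrowed. The counterexample adapts the one of Bonnans and Shapiro. Restoring feasibility by averaging with a strictly feasible point is Robinson's device~\cite{Rob75}. The exponent $1/2$ for projections onto moving convex sets is classical~\cite{Daniel}, and passing to a limit of normalized differences is standard in sensitivity analysis~\cite{BS}. The simplification comes from testing one projection inequality along the limiting direction. This reduces the problem to a convex function of one variable and treats all samples and constraints at once.

\section{Preliminaries}

We first compute the worst-case risk of an affine function.\footnote{We write $[N]=\{1,\dots,N\}$ and $(s)_+=\max\{s,0\}$. Norms are Euclidean for vectors and induced for matrices, and $\partial\mathcal S$ is the boundary of $\mathcal S$. A map $f$ is point-Lipschitz at $x_0$ if $\norm{f(x)-f(x_0)}\le L\norm{x-x_0}$ for some $L$ and all $x$ near $x_0$. It is locally $1/2$-H\"older if each point has a neighborhood on which $\norm{f(x)-f(y)}\le L\norm{x-y}^{1/2}$ for some $L$.}
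All distributions are on $\real^k$ and have finite first moment. The Wasserstein distance $W(\Pb,\Pb')$ is the infimum of $\mathbb E\norm{\xi-\xi'}$ over couplings of $\xi\sim\Pb$ and $\xi'\sim\Pb'$. Let $\hat\Pb_N$ be the empirical distribution of samples $\xi^1,\dots,\xi^N$ from an unknown $\Pb^*$, and let $\Mc_N^r=\{\Pb: W(\Pb,\hat\Pb_N)\le r\}$. Throughout, $r>0$ and $\epsilon\in(0,1)$. The conditional value-at-risk of $G(\xi)$ is
\[
\CVaR^{\Pb}_{1-\epsilon}(G)=\inf_{t\in\real}\big[\epsilon^{-1}\mathbb E_{\Pb}(G(\xi)+t)_+-t\big].
\]
The following facts are known, cf.~\cite{EK,LYCA,MLAC}. We include a proof that avoids duality.

\begin{lemma}[Worst-case CVaR]\label{lem:cvar}
If $G(\xi)=c+z^T\xi$, then
\begin{equation}\label{eq:cvar-lip}
\CVaR^{\Pb}_{1-\epsilon}(G)\le\CVaR^{\Pb'}_{1-\epsilon}(G)+\epsilon^{-1}\norm{z}\,W(\Pb,\Pb').
\end{equation}
If in addition $\epsilon\le 1/N$, then
\begin{equation}\label{eq:cvar-sup}
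\sup_{\Pb\in\Mc_N^r}\CVaR^{\Pb}_{1-\epsilon}(G)=\max_{i\in[N]}G(\xi^i)+\frac r\epsilon\norm z .
\end{equation}
\end{lemma}
\begin{proof}
Integrate $(G(\xi)+t)_+\le(G(\xi')+t)_++\norm z\norm{\xi-\xi'}$ against a coupling. Taking infima over couplings and over $t$ gives~\eqref{eq:cvar-lip}. The choice $t=-\max_iG(\xi^i)$ shows that the CVaR under $\hat\Pb_N$ is at most $\max_iG(\xi^i)$, so~\eqref{eq:cvar-lip} gives ``$\le$'' in~\eqref{eq:cvar-sup}. Conversely, take mass $\epsilon$ from a maximizing sample and move it a distance $r/\epsilon$ in the direction of $z$ (any direction if $z=0$), to a point $\xi'$. The resulting $\Pb$ lies in $\Mc_N^r$, and $\epsilon^{-1}\mathbb E_\Pb(G+t)_+-t\ge G(\xi')$ for all $t$. The value $G(\xi')$ is the right-hand side of~\eqref{eq:cvar-sup}.
\end{proof}

\section{Problem Statement}

Consider a system with state $x\in\real^n$ that is affine in its $m$ inputs and in an uncertain parameter $\xi\in\real^k$. We write the input as $u=(1,u_1,\dots,u_m)\in\Uc:=\{1\}\times\real^m$. CBF and CLF conditions then read $G_l\le0$, where
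\[
G_l(x,u,\xi)=u^Tq_l(x)+u^TR_l(x)\xi,\qquad l\in[M],
\]
with $q_l(x)\in\real^{m+1}$ and $R_l(x)\in\real^{(m+1)\times k}$. Given a nominal controller $\kappa:\real^n\to\Uc$, the program studied in~\cite{MLAC} is\footnote{This is~\cite[(10)]{MLAC}. Results there are phrased for its SOCP reformulation~\cite[(11)]{MLAC}, which we read with a separate copy of the auxiliary variables $t,s_i$ for each $l$, so that the two programs are equivalent. Our counterexamples to statements of~\cite{MLAC} have $M=1$ and do not depend on this reading.}
\begin{align}\label{eq:program}
&\min_{u\in\Uc}\ \norm{u-\kappa(x)}^2\\
&\ \text{s.t.}\ \sup_{\Pb\in\Mc_N^r}\CVaR^{\Pb}_{1-\epsilon}(G_l(x,u,\cdot))\le0,\quad l\in[M].\notag
\end{align}
If $\epsilon\le1/N$, Lemma~\ref{lem:cvar} shows that $u$ is feasible if and only if
\begin{equation}\label{eq:soc}
g_j(x,u):=b_j(x)^Tu+\norm{A_j(x)u}\le0
\end{equation}
for all $j=(l,i)\in[M]\times[N]$, where
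\[
b_j=q_l+R_l\xi^i,\qquad A_j=(r/\epsilon)R_l^T .
\]
Strict feasibility corresponds to strict inequalities in~\eqref{eq:soc}. The feasible set is closed and convex. When it is nonempty, the solution $u^*(x)$ is the projection of $\kappa(x)$ onto it. We ask when $u^*(x)$ exists and how it depends on $x$. The next two sections answer these questions independently of each other.

\section{Feasibility Analysis}

We begin with a single constraint in a variable $y\in\real^m$,
\begin{equation}\label{eq:single}
\norm{Q^Ty+\rho}\le w^Ty+v,\qquad QQ^T\text{ invertible}.
\end{equation}
Let $\lambda$ be the least eigenvalue of $F=QQ^T-ww^T$, and let $H$ be the symmetric matrix of the quadratic form
\[
(t,y)\mapsto\norm{Q^Ty+t\rho}^2-(w^Ty+tv)^2 .
\]
Put $y_c=-(QQ^T)^{-1}Q\rho$, $\beta=\norm{Q^Ty_c+\rho}$, and $\gamma=w^Ty_c+v$. We say that~\eqref{eq:single} \emph{passes the test} of~\cite{CCZTS,MLAC} if $H$ is not positive definite and one of these cases occurs:
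\begin{itemize}
\item[(a)] $\lambda<0$;
\item[(b)] $\lambda>0$ and $v-w^TF^{-1}(Q\rho-wv)\ge0$;
\item[(c)] $\lambda=0$ and $\gamma>0$.
\end{itemize}

\begin{lemma}[Feasibility of one cone constraint]\label{lem:single}
Constraint~\eqref{eq:single} is feasible if and only if it passes the test or $\lambda=\beta=\gamma=0$.
\end{lemma}
\begin{proof}
Let $z=(QQ^T)^{1/2}(y-y_c)$ and $a=(QQ^T)^{-1/2}w$. Since $Q(Q^Ty_c+\rho)=0$, the constraint becomes
\[
f(z):=\sqrt{\norm z^2+\beta^2}-a^Tz\le\gamma .
\]
As $F$ is congruent to $I-aa^T$, $\lambda$ has the sign of $\theta=1-\norm a^2$.

If $\theta\le0$, then $H$ is not positive definite, since its principal submatrix $F$ is not. For $\theta<0$, $f$ is unbounded below along $a$, so the constraint is feasible. For $\theta=0$, the infimum of $f$ is $0$ and is attained exactly when $\beta=0$. Feasibility then means $\gamma>0$ or $\beta=\gamma=0$.

Let $\theta>0$. Cauchy--Schwarz with the unit vector $(a,\sqrt\theta)$ gives $f\ge\beta\sqrt\theta$, with equality at $z=\beta a/\sqrt\theta$. So feasibility means $\beta^2-\gamma^2/\theta\le0$ and $\gamma\ge0$. At $t=1$ the quadratic form equals $\norm z^2+\beta^2-(a^Tz+\gamma)^2$. Its minimum is $\beta^2-\gamma^2/\theta$, attained at $z=\gamma a/\theta$. Since $F$ is positive definite, the first condition says that $H$ is not. In the original variable the minimizer is $y=-F^{-1}(Q\rho-wv)$. Hence the expression in~(b) equals $w^Ty+v=a^Tz+\gamma=\gamma/\theta$, and the second condition is~(b).
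\end{proof}

\begin{proposition}[Sample-based feasibility conditions]\label{prop:tests}
Let $\epsilon\le1/N$, fix $x$, and suppose that the last $m$ rows of each $R_l(x)$ are linearly independent. View the constraints below as instances of~\eqref{eq:single} with $u=(1,y)$.
\begin{itemize}
\item[(i)] If~\eqref{eq:program} is feasible, then for all $l$ and $i$ the constraint
\[
\norm{rR_l^Tu}\le-\epsilon(q_l+R_l\xi^i)^Tu
\]
passes the test or has $\lambda=\beta=\gamma=0$.
\item[(ii)] If $M=1$ and the constraint
\[
\norm{(r+\epsilon\max\nolimits_i\norm{\xi^i})R_1^Tu}\le-\epsilon q_1^Tu
\]
passes the test, then~\eqref{eq:program} is feasible.
\end{itemize}
\end{proposition}
\begin{proof}
The constraints in (i) are~\eqref{eq:soc} multiplied by $\epsilon$. When $M=1$, the constraint in (ii) implies all of them by Cauchy--Schwarz. Apply Lemma~\ref{lem:single}.
\end{proof}

\begin{remark}[The degenerate case]
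Part (ii) is~\cite[Proposition~4.2]{MLAC}. Part (i) is~\cite[Proposition~4.1]{MLAC}, with ``all $i$'' in place of ``some $i$'' and with the case $\lambda=\beta=\gamma=0$ added. This case is needed. For $m=k=M=N=1$, $\xi^1=0$, $r=\epsilon$, and $G_1=(\xi-1)u_1$, the constraint is $|u_1|\le u_1$. It is feasible but fails the test, as $\lambda=\gamma=0$. The case does not arise if $R_l(x)$ has rank $m+1$, which is the setting of~\cite{CCZTS}, since then $\beta>0$. Nor does it arise under strict feasibility, since $\lambda=0$ implies $f\ge0$.\demo
\end{remark}

The next result gives~\cite[Proposition~4.4]{MLAC} when $r_N$ is the radius that~\cite[Theorems~3.4 and~3.5]{EK} provides for light-tailed $\Pb^*$. The proof is the argument of~\cite{MLAC}, shortened by~\eqref{eq:cvar-lip}.

\begin{proposition}[Feasibility with high probability]
Let $\epsilon,\bar\epsilon\in(0,1)$, and suppose $W(\Pb^*,\hat\Pb_N)\le r_N$ with probability at least $1-\bar\epsilon$. Fix $x$. Suppose that $\hat u\in\Uc$ satisfies $\norm{\hat u}\le B$ and that, for all $l\in[M]$,
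\[
\CVaR^{\Pb^*}_{1-\epsilon}(G_l(x,\hat u,\cdot))\le-S_l,\quad 2r_N\norm{R_l(x)}B<\epsilon S_l .
\]
Then, with probability at least $1-\bar\epsilon$,~\eqref{eq:program} is strictly feasible at $x$ for every $r\le r_N$.
\end{proposition}
\begin{proof}
If $W(\Pb^*,\hat\Pb_N)\le r_N$, every $\Pb\in\Mc_N^r$ is within $2r_N$ of $\Pb^*$. By~\eqref{eq:cvar-lip}, the $l$-th supremum in~\eqref{eq:program} at $\hat u$ is at most $-S_l+2r_N\norm{R_l(x)}B/\epsilon<0$.
\end{proof}

\section{Regularity Analysis}

Let $\Xc$ be the set of states at which~\eqref{eq:program} is strictly feasible. The claim of~\cite[Proposition~5.1]{MLAC} is that $u^*$ is point-Lipschitz at every point of $\Xc$, provided that $\epsilon\le1/N$, $\kappa$ is smooth, and $q_l,R_l$ are twice continuously differentiable. Example~\ref{ex:counter} below refutes it. The corrected statement involves the states at which the optimizer sits at the apex of the $l$-th cone,
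\[
\Zc_l=\{x\in\Xc:\ q_l(x)^Tu^*(x)=0,\ R_l(x)^Tu^*(x)=0\}.
\]
Equivalently, $b_j(x)^Tu^*(x)=0$ and $A_j(x)u^*(x)=0$ for one, and then every, index $j=(l,i)$.

\begin{theorem}[Regularity of the controller]\label{thm:main}
Let $r>0$ and $\epsilon\le1/N$, and let $\kappa$ and all $q_l,R_l$ be locally Lipschitz. Then $\Xc$ is open, and:
\begin{itemize}
\item[(i)] $u^*$ is locally $1/2$-H\"older on $\Xc$;
\item[(ii)] $u^*$ is point-Lipschitz at every point of $\Xc\setminus\bigcup_l\partial\Zc_l$, which is an open dense subset of $\Xc$;
\item[(iii)] if $m=1$ or $k=1$, then $u^*$ is point-Lipschitz at every point of $\Xc$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $g=\max_jg_j$ and $x_0\in\Xc$. Choose $\hat u\in\Uc$, $\sigma>0$, and a closed ball $\Nc$ centered at $x_0$ on which $g(\cdot,\hat u)\le-\sigma$. Then $\Nc\subset\Xc$, and $u^*$ is bounded on $\Nc$ because $\norm{u^*-\kappa}\le\norm{\hat u-\kappa}$.

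Given $x\in\Nc$ and $v\in\Uc$, put $\tau=(g(x,v))_+$. By convexity, $(\sigma v+\tau\hat u)/(\sigma+\tau)$ is feasible at $x$. Since $u^*(x)$ is the projection of $\kappa(x)$ onto the feasible set,
\[
(\kappa(x)-u^*(x))^T\big[\sigma(v-u^*(x))+\tau(\hat u-u^*(x))\big]\le0 .
\]
With $C=\sigma^{-1}\sup_{\Nc}\norm{\kappa-u^*}\norm{\hat u-u^*}$, we obtain
\begin{equation}\label{eq:key}
(\kappa(x)-u^*(x))^T(v-u^*(x))\le C\,(g(x,v))_+ .
\end{equation}
All three parts follow from this inequality.

\emph{(i)} Let $x,y\in\Nc$ and take $v=u^*(y)$. Since $g(y,u^*(y))\le0$ and $g$ is Lipschitz on bounded sets,~\eqref{eq:key} gives
\begin{equation}\label{eq:two}
(\kappa(x)-u^*(x))^T(u^*(y)-u^*(x))\le C'\norm{x-y}
\end{equation}
with $C'$ independent of $x,y$. Add the same inequality with $x$ and $y$ exchanged. For $d=\norm{u^*(x)-u^*(y)}$, the result is
\[
d^2\le2C'\norm{x-y}+d\,\norm{\kappa(x)-\kappa(y)}=O(\norm{x-y}).
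\]

\emph{(ii)} By (i), each $\Zc_l$ is closed in $\Xc$, so $\Xc\cap\partial\Zc_l$ is closed and nowhere dense in $\Xc$. This proves openness and density.

Suppose $u^*$ is not point-Lipschitz at $x_0$. Then there are $x_\nu\to x_0$ such that, with $u^\nu=u^*(x_\nu)$, $u^0=u^*(x_0)$, and $d_\nu=\norm{u^\nu-u^0}>0$, we have $\norm{x_\nu-x_0}=o(d_\nu)$. By (i), $d_\nu\to0$. Pass to a subsequence along which the active set $\Ic=\{j:g_j(x_\nu,u^\nu)=0\}$ is constant and $(u^\nu-u^0)/d_\nu$ converges to a unit vector $e$. The first entry of $e$ is zero, and
\begin{equation}\label{eq:line}
(x_\nu,u^\nu)=(x_0,u^0+d_\nu e)+o(d_\nu).
\end{equation}
Dividing~\eqref{eq:two} at $(x,y)=(x_0,x_\nu)$ by $d_\nu$ and taking the limit gives $(u^0-\kappa(x_0))^Te\ge0$. Hence, by~\eqref{eq:line},
\begin{equation}\label{eq:lower}
(u^\nu-\kappa(x_\nu))^Te\ge d_\nu+o(d_\nu).
\end{equation}
Next, use~\eqref{eq:key} with $x=x_\nu$ and $v=u^\nu-te$, divide by $t$, and let $t\downarrow0$. Inactive constraints remain negative for small $t$, so
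\begin{equation}\label{eq:upper}
(u^\nu-\kappa(x_\nu))^Te\le C\max_{j\in\Ic}\,(D_{j,\nu})_+ .
\end{equation}
Here $D_{j,\nu}$ is the right derivative of $t\mapsto g_j(x_\nu,u^\nu-te)$ at $0$, and an empty maximum is $0$. To contradict~\eqref{eq:lower}, it suffices to show that $D_{j,\nu}\le o(d_\nu)$ for each $j=(l,i)\in\Ic$.

Consider the convex function $\varphi(s)=g_j(x_0,u^0+se)$. By~\eqref{eq:line}, $\varphi(d_\nu)=o(d_\nu)$. Thus $\varphi$ and its right derivative vanish at $0$, and convexity gives
\begin{equation}\label{eq:min}
\varphi(s)\ge\varphi(0)=0\quad\text{for all }s\in\real .
\end{equation}

\emph{Case 1: $A_j(x_0)u^0\ne0$.} Then $\nabla_ug_j$ exists and is Lipschitz near $(x_0,u^0)$. By~\eqref{eq:line},
\[
D_{j,\nu}=-e^T\nabla_ug_j(x_\nu,u^\nu)=-\varphi'(d_\nu)+o(d_\nu),
\]
and $\varphi'(d_\nu)\ge0$ by convexity and~\eqref{eq:min}.

\emph{Case 2: $A_j(x_0)u^0=0$.} Since $\varphi(0)=0$, also $b_j(x_0)^Tu^0=0$, so $x_0\in\Zc_l$. Here, and only here, we use $x_0\notin\partial\Zc_l$. It gives $A_j(x_\nu)u^\nu=0$ and $b_j(x_\nu)^Tu^\nu=0$ for large $\nu$. Substituting~\eqref{eq:line} and dividing by $d_\nu$ yields $A_j(x_0)e=0$ and $b_j(x_0)^Te=0$ in the limit. Therefore
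\[
D_{j,\nu}=\norm{A_j(x_\nu)e}-b_j(x_\nu)^Te=O(\norm{x_\nu-x_0})=o(d_\nu).
\]

\emph{(iii)} Run the same argument at an arbitrary $x_0\in\Xc$. If $m=1$, the line $u^0+\real e$ is all of $\Uc$, so~\eqref{eq:min} is incompatible with $g_j(x_0,\hat u)<0$. Thus $\Ic$ is empty, and~\eqref{eq:upper} contradicts~\eqref{eq:lower}. If $k=1$, first replace each $g_j$ by the two functions $b_j(x)^Tu\pm A_j(x)u$. This leaves $g$ unchanged and makes every $\nabla_ug_j$ locally Lipschitz, so the argument of Case~1 always applies.
\end{proof}

\begin{remark}[Scope of the result]
Part (ii) applies at $x_0\in\Xc$ whenever $R_l(x_0)^Tu^*(x_0)\neq0$ for every active constraint $l$. In particular, the conclusion of~\cite[Proposition~5.1]{MLAC} holds if every $R_l(x_0)$ has rank $m+1$. Without any such condition, part (i) and Peano's theorem give local closed-loop solutions from every state in $\Xc$, provided the dynamics are continuous. The proof uses only the form~\eqref{eq:soc}. It therefore applies to any finite family of second-order cone constraints with locally Lipschitz data, with one apex set for each constraint.\demo
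\end{remark}

\section{Examples}

We now show that the exceptional set in Theorem~\ref{thm:main} cannot be dropped and that the exponent $1/2$ cannot be raised. In both examples $n=N=1$, $\xi^1=0$, and $r=\epsilon=1/2$. The constraints are then $q_l^Tu+\norm{R_l^Tu}\le0$, and all data are affine in $x$. The first example recasts~\cite[Example~4.54]{BS} as a safety filter.

\begin{example}[Strict feasibility does not imply point-Lipschitzness]\label{ex:counter}
Consider
\[
\dot x=-2x+(1+\xi_1)u_1+(1+\xi_2)u_2
\]
with barrier function $h(x)=x$, $G_1=-(\dot h+h)$, and $\kappa(x)=(1,x-1,x)$. The constraint is
\[
\sqrt{u_1^2+u_2^2}\le u_1+u_2-x .
\]
It holds strictly when $u_1=u_2$ is large, so $\Xc=\real$. At $x=0$ the feasible set is the nonnegative quadrant, and $u^*(0)=(1,0,0)$.

For $x>0$, put $w=(u_1-x,u_2-x)$. The cost is $1+2w_1+\norm w^2$. Squaring turns the constraint into $2w_1w_2\ge x^2$ and $w_1+w_2\ge-x$. The first inequality forces $|w_1+w_2|\ge\sqrt2\,x$, so the feasible set is
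\[
\{w:\ w_1,w_2>0,\ 2w_1w_2\ge x^2\}.
\]
Let $x=s^3$ with $0<s<1$. The point $w=(s^4/2,s^2)$ is feasible and costs at most $1+3s^4$. The optimizer therefore has $2w_1\le3s^4$, and hence $w_2\ge x^2/(2w_1)\ge s^2/3$. Thus
\[
\norm{u^*(x)-u^*(0)}\ge\tfrac13x^{2/3},\qquad0<x<1,
\]
and $u^*$ is not point-Lipschitz at $0$.\demo
\end{example}

This example meets every hypothesis of~\cite[Proposition~5.1]{MLAC}. After translating the input by $\kappa(x)$, it also contradicts the first assertion of~\cite[Proposition~5.4]{MC}, on which that result relies. One can add inputs and parameters that do not enter $G_1$. Together with Theorem~\ref{thm:main}(iii), this shows that the original statement holds for all instances of dimensions $(m,k)$ if and only if $\min\{m,k\}=1$.

The second example uses repeated squaring, a familiar source of ill-behaved conic programs.

\begin{example}[No exponent above $1/2$ holds for all instances]
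Fix $M$ and let $p=2^M$. Take inputs $a_1,\dots,a_M,y$ with nominal values $0,\dots,0,-1$, write $a_0=x$, and impose
\[
\norm{(2a_{l-1},\,a_l-y)}\le a_l+y,\qquad l\in[M].
\]
These constraints say that $a_l,y\ge0$ and $a_ly\ge a_{l-1}^2$. At $x=0$ they hold strictly for $a_1=\dots=a_M=1$ and $y=2$, and the optimal inputs are all zero.

Let $x=s^{2p-1}$ with $0<s<1$. The point $y=s^{2p}$, $a_l=s^{2p-2^l}$ is feasible and costs at most $1+(M+3)s^{2p}$. The optimizer therefore has $0<2y\le(M+3)s^{2p}$. Iterating $a_l/y\ge(a_{l-1}/y)^2$ gives
\[
a_M\ge x^py^{1-p}\ge c\,s^p=c\,x^{p/(2p-1)},
\]
where $c>0$ depends only on $M$. The exponent tends to $1/2$ as $M\to\infty$.\demo
\end{example}

\section{Conclusions}

Strict feasibility alone does not make the distributionally robust controller point-Lipschitz. For $\epsilon\le1/N$ and locally Lipschitz data, one projection inequality shows that, on the strictly feasible set, the controller is locally $1/2$-H\"older and is point-Lipschitz away from the boundaries of the apex sets. These boundaries need not be excluded when there is one input or one uncertain parameter. The feasibility conditions of~\cite{MLAC} also have short direct proofs, once a degenerate case is added to the necessary one. In higher dimensions, we have not characterized the boundary points at which point-Lipschitzness fails.

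\begin{thebibliography}{14}

\bibitem{MLAC}
P.~Mestres, K.~Long, N.~Atanasov, and J.~Cort\'es, ``Feasibility analysis and regularity characterization of distributionally robust safe stabilizing controllers,'' arXiv:2311.05813, 2023.

\bibitem{AXGT}
A.~D. Ames, X.~Xu, J.~W. Grizzle, and P.~Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Automatic Control}, vol.~62, no.~8, pp. 3861--3876, 2017.

\bibitem{LYCA}
K.~Long, Y.~Yi, J.~Cort\'es, and N.~Atanasov, ``Safe and stable control synthesis for uncertain system models via distributionally robust optimization,'' in \emph{American Control Conference}, 2023, pp. 4651--4658.

\bibitem{EK}
P.~Mohajerin Esfahani and D.~Kuhn, ``Data-driven distributionally robust optimization using the Wasserstein metric: performance guarantees and tractable reformulations,'' \emph{Mathematical Programming}, vol. 171, pp. 115--166, 2018.

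\bibitem{CCZTS}
F.~Casta\~neda, J.~J. Choi, B.~Zhang, C.~J. Tomlin, and K.~Sreenath, ``Pointwise feasibility of Gaussian process-based safety-critical control under model uncertainty,'' in \emph{IEEE Conference on Decision and Control}, 2021, pp. 6762--6769.

\bibitem{MC}
P.~Mestres and J.~Cort\'es, ``Feasibility and regularity analysis of safe stabilizing controllers under uncertainty,'' arXiv:2301.04603, 2023.

\bibitem{Still}
G.~Still, \emph{Lectures on Parametric Optimization: An Introduction}. Optimization Online, 2018.

\bibitem{Rob82}
S.~M. Robinson, ``Generalized equations and their solutions, Part~II: Applications to nonlinear programming,'' \emph{Mathematical Programming Study}, vol.~19, pp. 200--221, 1982.

\bibitem{GK}
H.~Gfrerer and D.~Klatte, ``Lipschitz and H\"older stability of optimization problems and generalized equations,'' \emph{Mathematical Programming}, vol. 158, pp. 35--75, 2016.

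\bibitem{MAC}
P.~Mestres, A.~Allibhoy, and J.~Cort\'es, ``Regularity properties of optimization-based controllers,'' arXiv:2311.13167, 2023.

\bibitem{BS}
J.~F. Bonnans and A.~Shapiro, \emph{Perturbation Analysis of Optimization Problems}. Springer, 2000.

\bibitem{DSZ}
C.~Ding, D.~Sun, and L.~Zhang, ``Characterization of the robust isolated calmness for a class of conic programming problems,'' \emph{SIAM Journal on Optimization}, vol.~27, no.~1, pp. 67--90, 2017.

\bibitem{Rob75}
S.~M. Robinson, ``An application of error bounds for convex programming in a linear space,'' \emph{SIAM Journal on Control}, vol.~13, no.~2, pp. 271--273, 1975.

\bibitem{Daniel}
J.~W. Daniel, ``The continuity of metric projections as functions of the data,'' \emph{Journal of Approximation Theory}, vol.~12, pp. 234--239, 1974.

\end{thebibliography}
\end{document}
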